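\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,parskip}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\indi}{\mathbf{1}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Model Similarity Sets the Price of Adaptive Test Set Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benchmarks report exact test errors, and new models are built with the earlier reports in view. Mania, Miller, Schmidt, Hardt, and Recht proved that agreement among models protects a test set, but their main theorem requires the models to be independent of the test data. We remove this assumption. After $m$ adaptive evaluations on $n$ test points, their bound still holds once the error is enlarged by an explicit additive term. For similarity $\eta$ and $m\le(1-\eta)n^{0.99}$, this term has order $\sqrt{(1-\eta)m/n}$, a factor $\sqrt{\log n}$ below what description length arguments give. The resulting confidence bound is optimal up to an absolute constant, in all parameters, over the range of similarities covered by the original confidence bound. Our argument also applies when the test inputs are public, where it answers a question of Acharya and Suresh on the exact rate of multiclass overfitting.
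\end{abstract}

\section{Introduction}

A test set is rarely used once. Researchers evaluate a model, read off its error, adjust the model, and evaluate again. Replication studies find that benchmarks tolerate this treatment remarkably well \cite{recht}. Mania et al.~\cite{mania} traced part of this tolerance to \emph{model similarity}. Suppose each of $k$ models agrees with one of $N$ reference models with probability at least $\eta$. Their main theorem bounds the largest gap between test error and population error by a constant times
\[
\sqrt{\log(2N)/n}+\sqrt{(1-\eta)\log(2k)/n},
\]
provided the models were chosen without looking at the $n$ test points and $\eta$ is not too close to one.

Models that were chosen in light of earlier test results are usually handled by counting. A test error takes one of $n+1$ values, so $m$ evaluations produce at most $(n+1)^m$ histories, and one takes a union bound over all of them. This adds $\sqrt{(1-\eta)m\log(n)/n}$ to the error. The standard attacks do not attain the logarithm, even when similarity is ignored. Acharya and Suresh \cite{acharya} removed it for a single evaluation and asked whether this can be done for more. The logarithm cannot always be dropped: with public inputs and two classes, $O(n/\log n)$ exact scores reveal every label \cite{erdosrenyi}.

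In this work we determine the cost of adaptivity up to a constant factor. A test score is a linear function of the test set, and we show that this limits how much of its length can be turned into overfitting. Each score contributes about $\log n/\log((1-\eta)n/m)$ bits rather than $\log n$, until the test set is nearly exhausted.

\subsection{Our contributions}

Our main result, Theorem~\ref{thm:main}, extends the main theorem of \cite{mania} to models chosen after $m$ arbitrary adaptive evaluations. With $H=m\log(n+1)$ and $\rho=1-\eta$, the price is an additive error of order
\begin{equation}\label{eq:delta}
\Delta(m,\rho)=\sqrt{\frac{\rho H}{n\,\log(e+\rho n/H)}}+\frac Hn,\qquad \Delta(0,\rho)=0.
\end{equation}
The logarithm in the denominator is the gain over counting histories. The reference models may also be chosen adaptively. Theorem~\ref{thm:lower} gives a matching lower bound for the whole confidence interval, including this logarithm.

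Two special cases do not involve similarity and are, to our knowledge, new as well. First, the worst-case error of the plain holdout method on $k\le n^{0.99}$ adaptively chosen classifiers is $\Theta(\sqrt{k/n})$, with no hidden logarithm. Second, with public inputs and uniformly random labels from a set $\Ycal$, the best advantage over guessing after $m$ evaluations is $\Theta(\sqrt{m/(|\Ycal|n)})$ whenever $2m|\Ycal|\le n^{0.99}$. This answers the question in \cite{acharya}. Any exponent below one can replace $0.99$.

\subsection{Related work}

Mania et al.~\cite{mania} introduced similarity covers for test set reuse, and we keep their decomposition of a model into a reference model and a rare correction. For models independent of the test set, using covers at many levels is Dudley's chaining method \cite{dudley}. Blanchard, Cohen, and Kontorovich \cite{blanchard} study related covering bounds for correlated binary variables.

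Dwork et al.~\cite{dworkstoc,dworknips} initiated adaptive data analysis and formulated the description length bound; Russo and Zou \cite{russo} gave a version based on mutual information. Attacks with bias $\Omega(\sqrt{k/n})$ appear in \cite{dworkstoc,blum}. That rate is often quoted as an upper bound too, but the proofs we know for exact answers lose a factor $\sqrt{\log n}$. This includes the multiclass bound of Feldman, Frostig, and Hardt \cite{feldman}, which Acharya and Suresh \cite{acharya} matched up to that factor.

Another line of work changes the answers that the benchmark returns. Randomized mechanisms support many more queries than exact answers do \cite{dworkstoc,bassily}, and Gribelyuk et al.~\cite{gribelyuk26} recently obtained a nearly optimal one. Cohen et al.~\cite{cohen} showed that every deterministic mechanism can be defeated with $\tilde O(n)$ queries. Leaderboards that withhold most scores are analyzed in \cite{blum,allouah}. We study only the benchmark that reports exact test errors.

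Closest in spirit to our argument is the lifting theorem of Gribelyuk et al.~\cite{gribelyuk25}. They use lattice theory to show that, on discrete Gaussian inputs of large variance, a fixed integer sketch with bounded entries is no more useful than a real sketch with four times as many rows. Our queries are adaptive and our data distribution is arbitrary, and we use a different method. It borrows three classical ideas: comparison with a single mixture distribution, as in universal coding \cite{shtarkov}; submodularity of entropy over subsets \cite{han}; and the diminishing increments of the entropy of a random walk \cite{kaimanovich}. Our lower bound combines the block attack of \cite{acharya} with random coin weighing \cite{erdosrenyi,grebinski}, which was first used against test sets in \cite{feldman}.

\section{Problem setup}

The test set $S=(z_1,\dots,z_n)$ consists of independent points $z_i\sim\D_i$ in a domain $\Zcal$, and the population is $\D=\frac1n\sum_i\D_i$. The i.i.d.\ setting of \cite{mania} is the case $\D_i=\D$. A benchmark with public inputs and hidden labels is the case $z_i=(x_i,y_i)$ with $x_i$ fixed.

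A \emph{query} is a function $q\colon\Zcal\to\{0,1\}$, such as the loss $q(x,y)=\indi\{f(x)\ne y\}$ of a classifier $f$. The similarity of two queries is $\PP_{z\sim\D}(q(z)=q'(z))$. For a function $\psi$ on $\Zcal$ we write
\[
\EE_S[\psi]=\frac1n\sum_{i=1}^n\psi(z_i),\qquad \dev(\psi)=\EE_S[\psi]-\EE_\D[\psi].
\]

An analyst interacts with the test set for $m$ rounds. In each round the analyst picks any query $q$, based on the previous answers, and receives $\EE_S[q]$. At the end the analyst outputs queries $q_1,\dots,q_k$, which may include those already asked. We wish to bound $\max_i|\dev(q_i)|$. The analyst may know the distributions $\D_i$. We take the analyst to be deterministic, since upper bounds for randomized analysts follow by conditioning on their coins. Logarithms are natural unless a base is shown.

\section{Non-adaptive classification}
\label{sec:nonadaptive}

We first recall the result that we improve, which concerns the case $m=0$.

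\begin{definition}
A set $M$ of queries is an $\eta$ cover of $\{q_1,\dots,q_k\}$ if every $q_i$ has similarity at least $\eta$ with some member of $M$.
\end{definition}

The covers in \cite{mania} must also satisfy a condition on population means, which we do not need. For an i.i.d.\ test set and fixed queries with such a cover of size $N$, Theorem~2 of \cite{mania} states that
\begin{equation}\label{eq:oldtail}
\PP\Big(\max_{i}|\dev(q_i)|\ge\varepsilon\Big)\le 2Ne^{-\frac{n\varepsilon^2}2}+2ke^{-\frac{n\varepsilon}4\log\left(1+\frac{\varepsilon}{4(1-\eta)}\right)}.
\end{equation}
When $1-\eta\ge\max\{2\log(4k/\delta)/n,\sqrt{\log(4N/\delta)/(2n)}\}$, it concludes that with probability $1-\delta$
\begin{equation}\label{eq:oldrate}
\max_i|\dev(q_i)|\le\max\Bigg\{\sqrt{\frac{2\log(4N/\delta)}n},\ \sqrt{\frac{32(1-\eta)\log(4k/\delta)}n}\Bigg\}.
\end{equation}
Adaptivity is treated in \cite{mania} by applying \eqref{eq:oldtail} to every query that the analyst might produce. In our notation this replaces $k$ by $ke^H$, and so adds a term of order $\sqrt{(1-\eta)H/n}$ to \eqref{eq:oldrate}.

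\section{Adaptive classification}
\label{sec:adaptive}

We now let both the queries and their cover depend on the test set. Recall the function $\Delta$ from \eqref{eq:delta}.

\begin{theorem}\label{thm:main}
Let $\eta\in[0,1)$ and $0\le m_0\le m$. Suppose an analyst outputs $q_1,\dots,q_k$ after $m$ rounds, and the first $m_0$ answers determine a set of at most $N$ queries that is always an $\eta$ cover of the output. Let
\[
\tau=300\,\big(\Delta(m_0,1)+\Delta(m,1-\eta)\big).
\]
Then for every $\varepsilon>0$,
\begin{equation}\label{eq:tail}
\PP\Big(\max_i|\dev(q_i)|\ge\varepsilon+\tau\Big)\le 2Ne^{-\frac{n\varepsilon^2}2}+2ke^{-\frac{n\varepsilon}4\log\left(1+\frac{\varepsilon}{2(1-\eta)}\right)}.
\end{equation}
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\max_i|\dev(q_i)|\le\tau+\max\Bigg\{\sqrt{\frac{2\log(4N/\delta)}n},\ \sqrt{\frac{8(1-\eta)\log(4k/\delta)}n}+\frac{4\log(4k/\delta)}n\Bigg\}.
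\end{equation}
\end{theorem}

The proof is a Chernoff bound based on the next lemma. It says that, as far as exponential moments are concerned, choosing a function adaptively only shifts its deviation.

\begin{lemma}\label{lem:mgf}
Fix an analyst with $m$ rounds and let $\rho\in(0,1]$. For each possible answer sequence $a$, let $\psi_a\colon\Zcal\to\{-1,0,1\}$ satisfy $\EE_\D[\psi_a^2]\le\rho$. Let $\psi$ be the function indexed by the answers actually received. Then for every $\lambda\ge0$,
\[
\EE\, e^{\lambda n\dev(\psi)}\le e^{300\lambda n\Delta(m,\rho)}\,\max_a\EE\, e^{\lambda n\dev(\psi_a)}.
\]
\end{lemma}

Lemma~\ref{lem:mgf} in turn rests on the following inequality, which is the main new ingredient. For finite $\Zcal$, identify a test set with its histogram in $\ZZ^\Zcal$. Call $E\subseteq\ZZ^\Zcal$ \emph{affine} if $E=\{w:Aw=t\}$ for some matrix $A$ and vector $t$. The answers received by the analyst confine the histogram to such a set.

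\begin{lemma}\label{lem:affine}
Let $\Zcal$ be finite and let $K,T\ge1$ be integers. There is a probability distribution $\Gamma$ on $\ZZ^\Zcal$, depending only on $K$, $T$, and $\D_1,\dots,\D_n$, with the following property. Let $\mu$ be a product of probability distributions $\mu_i=(1+g_i)\D_i$ with $|g_i|\le2^{-T-1}$, and let $\chi^2=\sum_i\EE_{\D_i}[g_i^2]$. Then every affine set $E$ satisfies
\[
\Gamma(E)\ge\mu(E)^{1+17K/T}\,e^{-2\chi^2/K}.
\]
\end{lemma}

Thus one distribution, which may assign negative counts to points, nearly dominates every small perturbation of the data distribution on every affine set. The two lemmas and the theorem are proved in Appendix~\ref{app:upper}.

When $m=0$ we have $\tau=0$, and \eqref{eq:tail} and \eqref{eq:rate} imply \eqref{eq:oldtail} and \eqref{eq:oldrate}. The better constant in this case is a routine consequence of Bennett's inequality; the content of Theorem~\ref{thm:main} lies in $m\ge1$. The choice $m_0=0$ corresponds to a fixed cover of all possible outputs, as in \cite{mania}. The choice $m_0=m$ asks only that the models actually produced be similar.

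To read the bound, write $L=\log(e+\rho n/H)$. If $0<H\le\rho n$, then $L\le2\rho n/H$, and therefore
\begin{equation}\label{eq:first}
\Delta(m,\rho)\le3\sqrt{\rho H/(nL)}.
\end{equation}
Now fix $\xi\in(0,1)$ and suppose $1\le m\le\rho n^{1-\xi}$. Then $\rho n/H\ge n^\xi/\log(n+1)$, so $L=\Omega_\xi(\log(n+1))$. Also $H/n\le n^{-\xi/2}\log(n+1)\sqrt{\rho m/n}$. Hence
\begin{equation}\label{eq:nolog}
\Delta(m,\rho)=O_\xi\big(\sqrt{\rho m/n}\big).
\end{equation}
No argument that uses only the number of histories can give this. An unrestricted message with $e^H$ values can name the most overfit of $e^H$ fixed queries, whose deviation can be of order $\sqrt{\rho H/n}$ (Lemma~\ref{lem:attack}(a)).

We record three consequences. The first sharpens the adaptive guarantee of \cite{mania}. With $\eta=0$ and $N=1$ it applies to every analyst.

\begin{corollary}\label{cor:holdout}
Suppose an analyst asks $k\le(1-\eta)n^{1-\xi}$ queries $q_1,\dots,q_k$ adaptively, and the set of all queries that it might ask has an $\eta$ cover of size $N$. With probability at least $1-\delta$,
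\[
\max_i|\dev(q_i)|=O_\xi\Bigg(\sqrt{\frac{\log(2N/\delta)+(1-\eta)k}n}\Bigg).
\]
\end{corollary}
\begin{proof}
We may assume $\log(4/\delta)\le n$, since deviations are at most one. Apply \eqref{eq:rate} with $m_0=0$ and $m=k$. Then use \eqref{eq:nolog}, $\log k\le k$, and $k/n\le\sqrt{(1-\eta)k/n}$.
\end{proof}

The second consequence answers the question of Acharya and Suresh.

\begin{corollary}\label{cor:multi}
Let the test inputs be distinct and public, and let the labels be independent and uniform in $\Ycal$, where $|\Ycal|\ge2$. If $1\le m\le n^{1-\xi}/(2|\Ycal|)$, the largest expected test accuracy that can be reached after $m$ adaptive accuracy queries is
\[
\frac1{|\Ycal|}+\Theta_\xi\Bigg(\sqrt{\frac m{|\Ycal|\,n}}\Bigg).
\]
\end{corollary}
\begin{proof}
For any classifier $f$, the function $\psi(x,y)=\indi\{f(x)=y\}$ has $\EE_\D[\psi]=\EE_\D[\psi^2]=1/|\Ycal|$. Comparing right derivatives at $\lambda=0$ in Lemma~\ref{lem:mgf} gives $\EE\dev(\psi)\le300\Delta(m,1/|\Ycal|)$, and \eqref{eq:nolog} yields the upper bound. The lower bound is from \cite{acharya}: for $n\ge|\Ycal|$ and $1\le m\le1+n/(2|\Ycal|)$, their attack has expected accuracy at least $1/|\Ycal|+\frac18\sqrt{m/(|\Ycal|n)}$.
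\end{proof}

Some restriction on $m$ is needed. With two classes, $m=O(n/\log n)$ queries give accuracy one \cite{erdosrenyi}, although $\sqrt{m/n}\to0$.

Finally, the chaining bound, which uses all similarity levels together, survives adaptivity at a single additive cost.

\begin{corollary}
Let $N_1\le N_2\le\dots\le k$. Suppose that for each $j$ the output always has a $1-4^{-j}$ cover of size at most $N_j$, which may depend on all $m$ answers. Then
\[
\EE\max_i|\dev(q_i)|=O\Bigg(\sum_{j\ge1}2^{-j}\sqrt{\frac{\log(2N_j)}n}+\frac{\log(2k)}n+\Delta(m,1)\Bigg).
\]
\end{corollary}
\begin{proof}
For $\lambda\le1$, the maximum in Lemma~\ref{lem:mgf} is at most $e^{n\rho\lambda^2}$ by \eqref{eq:bennett} below. Take $r$ functions as in that lemma and bound the maximum of their $2r$ exponentials $e^{\pm\lambda n\dev}$ by the sum. With $\lambda=\min\{1,\sqrt{\log(2r)/(\rho n)}\}$, their expected largest absolute deviation is at most
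\[
2\sqrt{\rho\log(2r)/n}+\log(2r)/n+300\Delta(m,\rho).
\]
We may assume $u=(H+\log(2k))/n\le1$. Let $J$ be the largest integer with $4^{-J}\ge u$. Let $q_i^j$ be a member of the $j$th cover that covers $q_i$, and let $q_i^0=0$.

For $1\le j\le J$ there are at most $N_j^2$ differences $q_i^j-q_i^{j-1}$, with second moments at most $\rho_j=\min\{1,5\cdot4^{-j}\}\ge u$. The first two terms above are then $O(2^{-j}\sqrt{\log(2N_j)/n})$. By \eqref{eq:first} and $\log(e+n/H)\le\log(e/\rho_j)\log(e+\rho_jn/H)$, we have $\Delta(m,\rho_j)\le3\sqrt{\rho_j\log(e/\rho_j)}\,\Delta(m,1)$. These terms sum to $O(\Delta(m,1))$. The $k$ remainders $q_i-q_i^J$ have second moments at most $4^{-J}\le4u$ and contribute $O(u)$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We next show that \eqref{eq:rate} gives the correct order of the worst-case error, already for i.i.d.\ data.

\begin{theorem}\label{thm:lower}
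There is an absolute constant $c>0$ such that the following holds. Let $0\le m_0\le m$, $1\le N\le k$, and $0<\delta\le10^{-3}$, and let $\eta\ge0$ satisfy
\begin{equation}\label{eq:range}
1-\eta\ge\max\Big\{\frac1{\sqrt n},\ \frac{m\log(n+1)+\log(4k/\delta)}n\Big\}.
\end{equation}
Then there are an i.i.d.\ data distribution and an analyst satisfying the hypothesis of Theorem~\ref{thm:main} such that, with probability greater than $\delta$, $\max_i|\dev(q_i)|$ is at least $c$ times the right side of \eqref{eq:rate}.
\end{theorem}

For these values of $\delta$, condition \eqref{eq:range} holds whenever the condition for \eqref{eq:oldrate} holds with $k$ replaced by $ke^H$. In particular, the case $m=0$ shows that the non-adaptive rate \eqref{eq:oldrate} cannot be improved beyond constants.

The attack divides a region of mass $(1-\eta)/2$ into cells and outputs the union of the cells that are overrepresented in the test set. One query per cell handles $m$ cells. When $m$ is large, querying random unions of cells handles a number of cells of order $H/L$, which matches \eqref{eq:first}. The details are in Appendix~\ref{app:lower}.

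\section{Conclusions and future work}

The protection offered by model similarity persists under adaptivity, at an additive cost that we have determined up to a constant factor. Until the number of evaluations is within a factor $n^{o(1)}$ of $(1-\eta)n$, an exact test score causes no more overfitting in the worst case than a constant number of bits could.

Our improvement is one of rate. We did not optimize the constant $300$, and at the size of current benchmarks the union bound over histories is still numerically smaller. Finding the sharp constant would be the natural step toward practical confidence intervals. We also do not claim that $\Delta$ is optimal outside the range \eqref{eq:range}; in particular, the case $(1-\eta)n=n^{o(1)}$ remains open.

\appendix

\section{Proofs for Section~\ref{sec:adaptive}}
\label{app:upper}

For a tuple $y$ of points, $[y]\in\ZZ^\Zcal$ denotes its histogram. For $I\subseteq\{1,\dots,n\}$, the subscript $I$ denotes restriction to the coordinates in $I$; for example, $\D_I=\prod_{i\in I}\D_i$.

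The idea behind Lemma~\ref{lem:affine} is to split a sample from $\mu$ into $B$ blocks and a small set $J$. We bias the points of $J$ against $\mu$, so that each block together with $J$ looks like an unperturbed sample. By linearity, $A[z]$ can be recovered from $J$ and the sums over these enlarged blocks. The cost of sharing $J$ among the blocks is controlled by an increment of entropy at scale $1/B$, and these increments telescope as $B$ doubles.

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
\emph{Step 1: the distribution $\Gamma$.}
For $j\in\{2,\dots,T+1\}$ set
\[
\gamma=2^{-j},\qquad B=K2^j,\qquad \alpha=\frac\gamma{B-1}.
\]
Draw independent labels $\beta_1,\dots,\beta_n\in\{0,\dots,B\}$, where $0$ has probability $\alpha$ and each other value has probability $(1-\alpha)/B$. Let $J=\{i:\beta_i=0\}$ and $I_b=\{i:\beta_i=b\}$ for $1\le b\le B$. Given the labels, independently draw $y\sim\D_J$ and $w^b\sim\D_{J\cup I_b}$ for each $b$. Let $\Gamma_j$ be the law of
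\begin{equation}\label{eq:signed}
\sum_{b=1}^B[w^b]-(B-1)[y],
\end{equation}
and let $\Gamma$ be the average of $\Gamma_2,\dots,\Gamma_{T+1}$.

Fix $\mu$ and $E=\{w:Aw=t\}$. We may assume $\mu(E)>0$, and we put $h=\log(1/\mu(E))$. In Steps 2--5 the scale $j$ is fixed. Note that $|g_i|\le\gamma\le1/4$ and $B\ge4$.

\emph{Step 2: a decomposition of $\mu$.}
Define
\[
\pi_i=(1-g_i/\gamma)\D_i,\qquad \sigma_i=\frac{\mu_i-\alpha\pi_i}{1-\alpha}.
\]
Since $\EE_{\D_i}[g_i]=0$, each $\pi_i$ is a probability distribution. So is $\sigma_i$, because on the support of $\D_i$
\begin{equation}\label{eq:small}
\frac{\alpha\pi_i}{\mu_i}\le\frac{2\gamma}{(B-1)(1-\gamma)}\le\gamma.
\end{equation}
Let $Q$ be the following law of $(\beta,z)$. Draw the labels as in Step 1, and then independently draw $z_i\sim\pi_i$ for $i\in J$ and $z_i\sim\sigma_i$ for $i\notin J$. The pairs $(\beta_i,z_i)$ are independent, and $z\sim\mu$. For every block $b$ and point $\zeta$,
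\begin{equation}\label{eq:neutral}
Q(i\in J\cup I_b,\ z_i=\zeta)=\frac{\mu_i(\zeta)+(B-1)\alpha\pi_i(\zeta)}B=\frac{1+\gamma}B\,\D_i(\zeta).
\end{equation}
So given only that $i\in J\cup I_b$, the point $z_i$ has law $\D_i$. From \eqref{eq:small}, \eqref{eq:neutral}, and $(1+\gamma)/(1-\gamma)\le1+3\gamma$, we also get
\begin{equation}\label{eq:probs}
Q(i\in J\mid z_i)\le\gamma,\qquad Q(i\in I_b\mid z_i)\ge\frac{1-\gamma}B,\qquad Q(i\in J\cup I_b\mid z_i)\le\frac{1+3\gamma}B.
\end{equation}

\emph{Step 3: change of measure.}
In the experiment of Step 1, record $(\beta,y,s)$, where $s_b=A[w^b]$. Under $Q$, record $(\beta,y,s)$, where $y=z_J$ and $s_b=A[z_{J\cup I_b}]$. Consider the event
\[
\sum_bs_b-(B-1)A[y]=t.
\]
In the first experiment it has probability $\Gamma_j(E)$, by \eqref{eq:signed}. Under $Q$ it is the event $[z]\in E$, because $\sum_b[z_{J\cup I_b}]-(B-1)[z_J]=[z]$. We write $E$ for this event as well.

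In both experiments $s_1,\dots,s_B$ are independent given $(\beta,y)$. Hence the probability of a record under $Q$, divided by its probability in the first experiment, equals $\ell\prod_b(u_b/v_b)$, where
\[
\ell=\prod_{i\in J}\frac{\pi_i(z_i)}{\D_i(z_i)},\qquad
u_b=\PP_{w\sim\sigma_{I_b}}\big(A[w]=A[z_{I_b}]\big),\qquad
v_b=\PP_{w\sim\D_{J\cup I_b}}\big(A[w]=A[z_{J\cup I_b}]\big).
\]
These quantities are positive $Q$-almost surely. Summing over the records in the event that have positive $Q$-probability gives $\Gamma_j(E)\ge\mu(E)\,\EE_Q[\ell^{-1}\prod_b(v_b/u_b)\mid E]$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\log\frac{\mu(E)}{\Gamma_j(E)}\le\EE_Q[\log\ell\mid E]+\sum_{b=1}^B\EE_Q\Big[\log\frac{u_b}{v_b}\Bigm|E\Big].
\end{equation}

\emph{Step 4: partial views of the sample.}
Let $\nu=\mu(\,\cdot\mid E)$. Given functions $r_i\colon\Zcal\to[0,1]$ and a sample $z$, put each index $i$ into a set $U$ independently with probability $r_i(z_i)$. We call $V=(U,z_U)$ the \emph{view} of $U$. Let $\Ical(r)$ be the relative entropy of the law of $V$ when $z\sim\nu$ with respect to its law when $z\sim\mu$. By Bayes' rule, with $z\sim\mu$,
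\begin{equation}\label{eq:bayes}
\Ical(r)=\EE\Big[\log\frac{\PP(E\mid V)}{\mu(E)}\Bigm|E\Big].
\end{equation}
If $r\le r'$ pointwise, the view for $r$ can be produced from the view for $r'$ by keeping each revealed point with probability $r_i(z_i)/r_i'(z_i)$. The data processing inequality then gives $\Ical(r)\le\Ical(r')$.

Let $\Phi(p)$ be the value of $\Ical$ when all $r_i$ equal the constant $p$. This function does not depend on $j$. It is nondecreasing, with $\Phi(0)=0$ and $\Phi(1)=h$.

We claim that $\Phi$ is convex. We have $\Phi(p)=\EE F(U)$, where $U$ contains each index independently with probability $p$ and $F(U)=\KL(\nu_U\|\mu_U)$. Because $\mu$ is a product, $F(U)$ equals $\sum_{i\in U}\EE_\nu\log(1/\mu_i(z_i))$ minus the entropy of $\nu_U$. Entropy is submodular, so $F$ is supermodular. Therefore
\[
\Phi''(p)=\sum_{i\ne i'}\EE\big[F(U'\cup\{i,i'\})-F(U'\cup\{i\})-F(U'\cup\{i'\})+F(U')\big]\ge0,
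\]
where $U'=U\setminus\{i,i'\}$.

\emph{Step 5: the two terms of \eqref{eq:jensen}.}
Under $Q$, the set $J$ and the complements of $I_b$ and of $J\cup I_b$ are all random sets of the kind considered in Step 4.

The ratio $\ell$ is a function of the view of $J$. We use the variational inequality $\EE_P[G]\le\KL(P\|P')+\log\EE_{P'}[e^G]$, with $P$ and $P'$ the laws of this view with and without conditioning on $E$. By \eqref{eq:probs}, the relative entropy is at most $\Phi(\gamma)$, which is at most $\gamma h$ by convexity. Moreover,
\[
\log\EE_Q[\ell]=\sum_i\log\Big(1+\frac\alpha{\gamma^2}\EE_{\D_i}[g_i^2]\Big)\le\frac{\chi^2}{(B-1)\gamma}=\frac{\chi^2}{K-\gamma}\le\frac{2\chi^2}K.
\]
Hence
\begin{equation}\label{eq:term1}
\EE_Q[\log\ell\mid E]\le2^{-j}h+2\chi^2/K.
\end{equation}

Next, let $V$ be the view of the complement of $I_b$. Given $V$, the hidden points are independent with laws $\sigma_i$, so $Q(E\mid V)=u_b$ on the event $E$. Let $V'$ be the view of the complement of $J\cup I_b$. This view does not show which hidden indices belong to $J$. By \eqref{eq:neutral}, given $V'$ the hidden points are independent with laws $\D_i$, so $Q(E\mid V')=v_b$ on $E$. Now \eqref{eq:bayes}, \eqref{eq:probs}, and the monotonicity of $\Ical$ give
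\[
\EE_Q\Big[\log\frac{u_b}{v_b}\Bigm|E\Big]\le\Phi\Big(1-\frac{1-\gamma}B\Big)-\Phi\Big(1-\frac{1+3\gamma}B\Big).
\]
This is the increment of $\Phi$ over an interval of length $4\gamma/B$ that lies to the left of $[1-\frac1{2B},1-\frac1{4B}]$. By convexity it is at most $16\gamma\omega_j$, where
\[
\omega_j=\Phi\Big(1-\frac1{K2^{j+2}}\Big)-\Phi\Big(1-\frac1{K2^{j+1}}\Big).
\]
Since $B\gamma=K$, combining this with \eqref{eq:jensen} and \eqref{eq:term1} yields
\[
\log\frac{\mu(E)}{\Gamma_j(E)}\le16K\omega_j+2^{-j}h+\frac{2\chi^2}K.
\]

\emph{Step 6: averaging over scales.}
The sum $\sum_j\omega_j$ telescopes and is at most $h$, and $\sum_j2^{-j}\le1$. By concavity of the logarithm,
\[
\log\frac{\mu(E)}{\Gamma(E)}\le\frac1T\sum_{j=2}^{T+1}\log\frac{\mu(E)}{\Gamma_j(E)}\le\frac{17Kh}T+\frac{2\chi^2}K.\qedhere
\]
\end{proof}

We will use Bennett's bound for a fixed function $\psi\colon\Zcal\to\{-1,0,1\}$ with $\EE_\D[\psi^2]\le\rho$. For $\lambda\ge0$,
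\begin{equation}\label{eq:bennett}
\log\EE\, e^{\lambda n\dev(\psi)}\le\sum_i\EE_{\D_i}\big[e^{\lambda\psi}-1-\lambda\psi\big]\le n\rho\,(e^\lambda-1-\lambda).
\end{equation}
The right side is at most $n\rho\lambda^2$ when $\lambda\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
The case $m=0$ is trivial, so let $m\ge1$. There are at most $e^H$ answer sequences, so only finitely many queries and functions $\psi_a$ occur. By merging points on which all of them agree, we may assume that $\Zcal$ is finite.

For an answer sequence $a$, let the rows of the matrix $A_a$ be the queries asked along $a$, and let $E_a=\{w\in\ZZ^\Zcal:A_aw=na\}$. The analyst receives $a$ exactly when $[S]\in E_a$. In the first round where two sequences differ, the same query is given two different answers. Hence the sets $E_a$ are pairwise disjoint in all of $\ZZ^\Zcal$, and not only among histograms of test sets.

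Write $\varphi(\lambda)=\log\EE\, e^{\lambda n\dev(\psi)}$ and $\Lambda(\lambda)=\max_a\log\EE\, e^{\lambda n\dev(\psi_a)}$. By Jensen's inequality, $\Lambda\ge0$. Let $\mu^a$ be the product of the distributions
\[
\mu^a_i=\frac{e^{\lambda\psi_a}}{\EE_{\D_i}[e^{\lambda\psi_a}]}\,\D_i.
\]
Then $\EE[e^{\lambda n\dev(\psi_a)}\indi\{[S]\in E_a\}]=\mu^a(E_a)\,\EE\, e^{\lambda n\dev(\psi_a)}$. Summing over $a$ gives
\begin{equation}\label{eq:R}
\varphi(\lambda)\le\Lambda(\lambda)+R(\lambda),\qquad\text{where } R(\lambda)=\log\sum_a\mu^a(E_a)\le H.
\end{equation}
Set
\[
x=\frac{\rho n}H,\qquad L=\log(e+x),\qquad W=n\Delta(m,\rho)=H\big(\sqrt{x/L}+1\big),\qquad \lambda_0=\min\{1,(xL)^{-1/2}\}.
\]
We claim that
\begin{equation}\label{eq:claim}
R(\lambda)\le276\,\lambda W\qquad\text{for all }\lambda\ge\lambda_0.
\end{equation}
If $x\le2^{32}$, then $L\le23$, and $H\le\lambda H/\lambda_0\le\lambda H(1+\sqrt{xL})\le L\lambda W$. If $x>2^{32}$ and $\lambda\ge x^{-1/4}$, then $\lambda W\ge Hx^{1/4}L^{-1/2}\ge H$. In both cases \eqref{eq:claim} follows from $R\le H$.

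It remains to treat $x>2^{32}$ and $(xL)^{-1/2}\le\lambda<x^{-1/4}$. Choose
\[
T=\Big\lfloor\frac{\log_2x}4\Big\rfloor-3\ge\frac{\log_2x}8\ge\frac L8,\qquad K=\big\lceil\lambda\sqrt{xL}\big\rceil\le2\lambda\sqrt{xL}.
\]
Write $\mu^a_i=(1+g_i)\D_i$. Since $\lambda<x^{-1/4}<2^{-8}$, we have $|g_i|\le e^{2\lambda}-1\le4\lambda\le2^{-T-1}$, and
\[
\EE_{\D_i}[g_i^2]=\frac{\operatorname{Var}_{\D_i}(e^{\lambda\psi_a})}{(\EE_{\D_i}e^{\lambda\psi_a})^2}\le e^{2\lambda}\,\EE_{\D_i}\big[(e^{\lambda\psi_a}-1)^2\big]\le2\lambda^2\,\EE_{\D_i}[\psi_a^2].
\]
Thus $\chi^2\le2\lambda^2xH$ for every $a$. Let $\theta=17K/T$. Lemma~\ref{lem:affine} provides one distribution $\Gamma$ such that, for all $a$,
\[
\mu^a(E_a)\le e^{4\lambda^2xH/K}\,\Gamma(E_a)^{1/(1+\theta)}.
\]
Disjointness gives $\sum_a\Gamma(E_a)\le1$. The sum has at most $e^H$ terms, so H\"older's inequality gives $\sum_a\Gamma(E_a)^{1/(1+\theta)}\le e^{\theta H}$. Therefore
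\[
R(\lambda)\le\frac{4\lambda^2xH}K+\frac{17KH}T\le(4+272)\,\lambda H\sqrt{x/L},
\]
which proves \eqref{eq:claim}.

For $\lambda\ge\lambda_0$, the lemma follows from \eqref{eq:R} and \eqref{eq:claim}. For $\lambda<\lambda_0$, we use the convexity of $\varphi$ and $\varphi(0)=0$. Together with \eqref{eq:bennett} and $n\rho\lambda_0\le H\sqrt{x/L}\le W$, they give
\[
\varphi(\lambda)\le\frac\lambda{\lambda_0}\varphi(\lambda_0)\le\lambda\,(n\rho\lambda_0+276W)\le277\lambda W\le\Lambda(\lambda)+300\lambda W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho=1-\eta$. List the cover as $\tilde q_1,\dots,\tilde q_N$, with repetitions if necessary, so that each $\tilde q_l$ is determined by the first $m_0$ answers. For a fixed query $q$, Hoeffding's lemma gives $\EE\, e^{\pm\lambda n\dev(q)}\le e^{n\lambda^2/8}$. Apply Lemma~\ref{lem:mgf} to $\pm\tilde q_l$, with $m_0$ rounds and second moment bound $1$. Markov's inequality with $\lambda=2\varepsilon$ gives
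\[
\PP\big(|\dev(\tilde q_l)|\ge\varepsilon/2+300\Delta(m_0,1)\big)\le2e^{-n\varepsilon^2/2}.
\]

For each $i$, let $l(i)$ be the first index for which $\tilde q_{l(i)}$ has similarity at least $\eta$ with $q_i$. The difference $q_i-\tilde q_{l(i)}$ is determined by the $m$ answers, takes values in $\{-1,0,1\}$, and has second moment at most $\rho$. Put $u=\varepsilon/(2\rho)$. By Lemma~\ref{lem:mgf}, \eqref{eq:bennett}, and Markov's inequality with $\lambda=\log(1+u)$,
\[
\PP\big(|\dev(q_i-\tilde q_{l(i)})|\ge\varepsilon/2+300\Delta(m,\rho)\big)\le2e^{-n\rho((1+u)\log(1+u)-u)}\le2e^{-\frac{n\varepsilon}4\log(1+u)}.
\]
The last step uses $\log(1+u)\ge2u/(2+u)$. The triangle inequality and a union bound over these $N+k$ events prove \eqref{eq:tail}.

For \eqref{eq:rate}, let $\varepsilon$ be the maximum that appears there and let $v=\log(4k/\delta)$. The first term of \eqref{eq:tail} is at most $\delta/2$. Since $\varepsilon\ge\sqrt{8\rho v/n}+4v/n$, we have $n\varepsilon^2\ge(8\rho+4\varepsilon)v$. Using $\log(1+u)\ge u/(1+u)$, we obtain
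\[
\frac{n\varepsilon}4\log(1+u)\ge\frac{n\varepsilon^2}{8\rho+4\varepsilon}\ge v.
\]
So the second term is at most $\delta/2$ as well.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

In this appendix the test points are i.i.d.\ and uniform on $[0,1]$, and we identify a set with its indicator. If every point carries the label $0$, each such query is the loss of a binary classifier.

\begin{lemma}\label{lem:attack}
There is an absolute constant $c'>0$ such that the following holds for $n\ge2$ and $\rho\in[n^{-1/2},1]$. In each case below, some analyst outputs only subsets of $[0,\rho/2]$, and with probability at least $1/512$ one of them has at least the stated deviation.
\begin{enumerate}
\item[(a)] If $k\ge2$ and $\log k\le\rho n$: no rounds, $k$ outputs, and deviation $c'\sqrt{\rho\log(k)/n}$.
\item[(b)] If $m\ge1$ and $H\le\rho n$: $m$ rounds, one output, and deviation $c'\Delta(m,\rho)$.
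\end{enumerate}
\end{lemma}

\begin{proof}
For an integer $1\le b\le\rho n$, divide $[0,\rho/2]$ into $b$ equal cells. The number $X_j$ of test points in cell $j$ is binomial, with mean $\nu=\rho n/(2b)\ge1/2$ and variance $s^2\in[\nu/2,\nu]$. Its fourth central moment is at most $3s^4+s^2\le7s^4$. By H\"older's inequality $\EE|X_j-\nu|\ge s/\sqrt7$, and so $\EE(X_j-\nu)_+\ge\sqrt\nu/8$. Hence $G=\sum_j(X_j-\nu)_+$ satisfies $\EE G\ge b\sqrt\nu/8$ and $\EE G^2\le b^2\nu$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:pz}
\PP\big(G\ge b\sqrt\nu/16\big)\ge1/256.
\end{equation}
The union of the cells with $X_j>\nu$ has deviation $G/n$, and $b\sqrt\nu/n=\sqrt{\rho b/(2n)}$.

For (a), take $b=\max\{1,\lfloor\log k\rfloor\}$ and output all $2^b\le k$ unions of cells.

For (b), let $x=\rho n/H$, $L=\log(e+x)$, and $d=H/L$. By \eqref{eq:first}, it suffices to reach deviation $\Omega(\sqrt{\rho d/n})$. Since $n\ge2$, we have $m\le H\le\rho n$ and $1\le L\le2\log(n+1)$, so $m/2\le d\le\rho n$. Fix an absolute constant $\kappa\in(0,1)$ with $\kappa(2+\log(50/\kappa))<1/40$, and then a sufficiently large absolute constant $n_0$.

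Suppose first that $n\le n_0$ or $m\le n^{1/4}$. Then $d=O(m)$; in the second case this is because $x\ge n^{1/4}/\log(n+1)$. Take $b=m$, query every cell, and output the union of the cells with $X_j>\nu$. The claim follows from \eqref{eq:pz}.

Now suppose that $n>n_0$ and $m>n^{1/4}$, and take $b=\lfloor\kappa d\rfloor$. For large $n_0$ we have $b\ge\kappa d/2$ and $b\ge(n+1)^{1/5}$. Let
\[
\Vcal=\Big\{v\in\ZZ_{\ge0}^b:\ \sum_j(v_j-\nu)^2\le512\,b\nu\Big\}.
\]
By Markov's inequality, $X=(X_1,\dots,X_b)$ lies in $\Vcal$ with probability at least $1-1/512$. By the Cauchy--Schwarz inequality, every $v\in\Vcal$ has $\sum_jv_j\le b\nu+b\sqrt{512\nu}\le17\rho n$. Hence
\[
|\Vcal|\le\binom{\lfloor17\rho n\rfloor+b}b\le(50\rho n/b)^b.
\]
The last expression is increasing in $b$ for $b\le\rho n$. Since $\rho n/d=xL$ and $\log(xL)\le2L$, we find
\[
\log|\Vcal|\le\kappa d\log(50xL/\kappa)\le\kappa H\big(2+\log(50/\kappa)\big)<H/40.
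\]

We use the following theorem of Erd\H{o}s \cite{erdos}: if a real vector has $r\ge1$ nonzero entries, then a uniformly random subset of its entries sums to zero with probability at most $\binom r{\lfloor r/2\rfloor}2^{-r}\le r^{-1/2}$. Choose $m$ independent uniformly random sets of cells. Two vectors that differ in at least $\sqrt b$ coordinates have equal sums on all $m$ sets with probability at most $b^{-m/4}\le e^{-H/20}$. Since $|\Vcal|^2<e^{H/20}$, there is a fixed choice of $m$ sets that separates every such pair in $\Vcal$.

The analyst queries these $m$ unions of cells and picks any $\hat X\in\Vcal$ consistent with the answers. The output is the union of the cells with $\hat X_j>\nu$, or the empty set if no $\hat X$ exists. If $X\in\Vcal$, then $\hat X$ differs from $X$ in fewer than $\sqrt b$ coordinates. The output $q$ then satisfies
\[
n\dev(q)\ge G-\sum_{j:\,\hat X_j\ne X_j}|X_j-\nu|\ge G-b^{1/4}\sqrt{512\,b\nu}\ge G-b\sqrt\nu/32,
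\]
provided $n_0$ is large. By \eqref{eq:pz}, with probability at least $1/256-1/512=1/512$ we have $\dev(q)\ge b\sqrt\nu/(32n)=\Omega(\sqrt{\rho d/n})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho=1-\eta$. Condition \eqref{eq:range} implies $\log(4k/\delta)\le\rho n$ and $n\ge2$. So the right side of \eqref{eq:rate} is at most an absolute constant times the largest of
\[
\sqrt{\frac{\rho\log k}n},\qquad\Delta(m,\rho),\qquad\sqrt{\frac{\log N}n},\qquad\Delta(m_0,1),\qquad\sqrt{\frac{\log(1/\delta)}n}.
\]
It suffices to attain a constant multiple of whichever quantity is largest, with probability greater than $\delta$. Note that $1/512>\delta$. Spare rounds are filled with the zero query, and spare outputs with repetitions.

For the first two quantities, apply Lemma~\ref{lem:attack}. Every output has similarity at least $1-\rho/2$ with the zero query, so $\{0\}$ is an $\eta$ cover.

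For the next two, apply Lemma~\ref{lem:attack} with $(\rho,k,m)$ replaced by $(1,N,m_0)$. There are at most $N\le k$ distinct outputs and they are determined by the first $m_0$ answers, so they form their own cover.

For the last quantity, let $q=[0,1/2]$ be both the output and the cover. Let $r=\lfloor\frac13\log(1/\delta)\rfloor$, so that $1\le r\le n$, and partition the test set into $r$ groups of size at least $n/(2r)$. A sum $Y$ of $t$ independent random signs has $\EE Y^4\le3t^2$. By the Paley--Zygmund inequality and symmetry, $\PP(Y\ge\sqrt t/2)\ge3/32>e^{-3}$. Thus a group of size $t$ has at least $t/2+\sqrt t/4$ points in $[0,1/2]$ with probability greater than $e^{-3}$. This happens in all $r$ groups with probability greater than $e^{-3r}\ge\delta$, and in that event
\[
\dev(q)\ge\sqrt{r/(32n)}=\Omega\big(\sqrt{\log(1/\delta)/n}\big).\qedhere
\]
\end{proof}

\end{document}
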